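\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[left=2.24cm,right=2.24cm,bottom=2.5cm,top=2.5cm]{geometry}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Hmax}{\mathbb{H}}
\newcommand{\Gmax}{\mathbb{G}}
\newcommand{\Dsup}{\mathscr{D}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\sh}{\mathsf{s}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}
\numberwithin{equation}{section}

\title{\textbf{Exact Limit Laws for Gradual Change Detection\\ and a Doob Formula for the Brownian Range}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A gradual change point can be located by running a CUSUM test on every initial stretch of a time series and measuring how long the tests accept. The threshold of this method, which is due to Vogt and Dette, is a quantile of the largest distance between a Brownian path and its chords through the origin. This quantile has so far been simulated, and only error bounds are available for the resulting estimator. In this paper, we determine both distributions exactly. The first is a series of Kolmogorov's type in which the even integers are replaced by a binary tree of nested square roots. Unlike Kolmogorov's distribution function, it satisfies no algebraic differential equation. A two-variable version of the series gives the limit distribution of the estimator. Both results follow from a formula for the time at which the range of a Brownian motion with drift crosses a straight line. As a further application, we obtain the limiting null distribution of Page's open-end monitoring procedure.
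\end{abstract}

\section{Introduction}

Change point methods are calibrated by functionals of Brownian motion. For a single abrupt change, the relevant functional is the supremum of a Brownian bridge, whose law goes back to Kolmogorov. Gradual changes lead to a different one. To date the onset of a warming trend or of a drift in volatility, Vogt and Dette (2015) test for constancy on every interval $[0,u]$ of rescaled time. They estimate the change point $u_0$ by the measure $\hat u_0$ of the set of $u$ at which the test accepts. All these tests share one threshold, which is therefore a quantile of
\begin{equation}\label{def-H}
\Hmax=\sup_{0\le v\le u\le 1}\Bigl|B(v)-\frac vu B(u)\Bigr|,
\end{equation}
where $B$ is a standard Brownian motion. Vogt and Dette simulate this quantile. They prove an upper bound on the rate of $\hat u_0$ and show that the probability of underestimating $u_0$ is asymptotically at most a chosen level $\alpha$. Their construction has been carried over to jump processes and to kernel statistics [see Hoffmann et al.\ (2018) and Nie and Nicolae (2021)].

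Our question is what replaces Kolmogorov's formula in this problem, and what it says about the error of $\hat u_0$. Kolmogorov's series runs over the numbers $2,4,6,\ldots$, that is, over the orbit of $2$ under the map $z\mapsto z+2$. It turns out that the law of $\Hmax$ runs over the orbit of $2$ under the two maps
\[ z\mapsto z+2 \qquad\text{and}\qquad z\mapsto 1+\sqrt{1+z^2}. \]
The resulting series converges for every $x>0$ and begins with
\[ \pr(\Hmax>x)=4e^{-2x^2}-8e^{-(3+\sqrt5)x^2}-4e^{-8x^2}+16e^{-(4+\sqrt5+\sqrt{7+2\sqrt5})x^2}+\cdots. \]
Multiplying each term by a squared hyperbolic cosine gives the limit distribution of $\hat u_0$. In particular, the probability of underestimation converges to exactly $\alpha$. Limit laws are known for least squares and $p$-value based estimators of a gradual change point [see Hu\v{s}kov\'a (1999) and Mallik et al.\ (2013)], but these estimators behave quite differently from $\hat u_0$.

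Time inversion turns \eqref{def-H} into the problem of whether the \emph{range} of a Brownian motion ever crosses a straight line. For the Brownian motion itself and for its modulus, this problem is solved by the formula of Doob (1949) [see also Abundo (2002) and Salminen and Yor (2011)]. For the range, the classical results concern a fixed time or a constant level [see Feller (1951), Imhof (1985) and, in the presence of drift, Tanr\'e and Vallois (2006)]. We are not aware of an earlier formula for a sloping line. The same obstacle arises in sequential monitoring. G\"osmann et al.\ (2021) have exact critical values for a detector whose limit reduces to Feller's range, whereas those of Page's detector are obtained by simulation [see Fremdt (2015)].

Three ingredients of our proof are classical: the martingales of Kennedy (1976), the fact that one half of a two-sided CUSUM scheme is at zero when the other signals [see Siegmund (1985)], and the use of a family of martingales to study a moving boundary [see Shepp (1967)]. At a constant level, they lead to two linear equations. For a line, they lead to a functional equation which links three different arguments of a Laplace transform. Our main step is to derive this equation and to solve it on a binary tree.

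Section \ref{sec-model} describes the model and the estimator. The crossing formula is stated in Section \ref{sec-range} and applied to $\Hmax$ in Section \ref{sec-law}. Section \ref{sec-asym} gives the limit distribution of the estimator, and Section \ref{sec-impl} provides numerical thresholds. Page's procedure is treated in Section \ref{sec-page}. All proofs are collected in the Appendix.

\section{Model Setting}\label{sec-model}

Let $\{X_{t,T}:t=1,\ldots,T\}$ be a locally stationary process as in Vogt and Dette (2015), and let $\{X_t(w)\}$ be its stationary approximation at rescaled time $w\in[0,1]$. The feature of interest is a continuous vector of moments $m(w)=\ex[f(X_t(w))]$, where $f=(f_1,\ldots,f_d)^\top$. This covers the mean, finitely many autocovariances and the entries of a covariance matrix. We suppose that $m$ is constant on $[0,u_0]$ for some $0<u_0<1$.

On the set $\Delta=\{(u,v):0\le v\le u\le1\}$, with the convention $0/0=0$, define
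\[ \hat D_T(u,v)=\frac1T\sum_{t=1}^{\lfloor vT\rfloor}f(X_{t,T})-\frac vu\,\frac1T\sum_{t=1}^{\lfloor uT\rfloor}f(X_{t,T}). \]
This statistic estimates
\[ D(u,v)=A(v)-\frac vuA(u),\qquad\text{where}\quad A(u)=\int_0^u\{m(w)-m(0)\}\,dw. \]
Let $\hat\Sigma$ be a positive definite estimator of the long-run covariance matrix of $f(X_{t,T})$ before the change, and write $|\cdot|$ for the maximum norm. For a threshold $\tau$, the estimator of $u_0$ is
\[ \hat u_0(\tau)=\int_0^1 1\bigl(\sqrt T\hat{\Dsup}_T(u)\le\tau\bigr)\,du,\qquad \hat{\Dsup}_T(u)=\sup_{v\le u}\bigl|\hat\Sigma^{-1/2}\hat D_T(u,v)\bigr|. \]
For $d=1$, this is the scaled estimator from Section 6 of Vogt and Dette (2015). For $d>1$, it is their estimator applied to the standardized functions $\hat\Sigma^{-1/2}f$, which describe the same feature as $f$.

\section{A Crossing Formula for the Brownian Range}\label{sec-range}

Let $W_t=B(t)+\mu t$ with $|\mu|<1$. Fix $a>0$ and numbers $y_+,y_-\ge0$ with $y_++y_-<a$. For a sign $\eps=\pm1$, put
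\[ Y_t^\eps=\eps W_t-\min\Bigl\{-y_\eps,\ \min_{s\le t}\eps W_s\Bigr\}. \]
Then $R_t=Y_t^++Y_t^-$ is the length of the smallest interval which contains $[-y_+,y_-]$ and the path of $W$ up to time $t$. For $y_+=y_-=0$, it is the ordinary range. We study
\[ \zeta=\inf\{t\ge0:R_t\ge a+t\},\qquad E_\eps=\{\zeta<\infty,\ Y_\zeta^\eps=a+\zeta\}. \]
The events $E_+$ and $E_-$ record whether the line is reached by a new maximum or by a new minimum. Other positive slopes reduce to slope one by scaling, and crossing is certain if $|\mu|\ge1$.

To state the result, let $\mathcal S=\{(z,\eps):\eps=\pm1,\ z\ge2-\eps\mu\}$. At a point $(z,\eps)\in\mathcal S$, we use the shorthands
\[ \nu=\eps\mu,\qquad \rho=\frac{z-\nu}{z+\nu},\qquad z^*=1+\sqrt{1+2\nu+z^2}. \]
Define a function $g$ on $\mathcal S$ and an operator $\Lop$ acting on functions $h$ on $\mathcal S$ by
\begin{align}
g(z,\eps)&=e^{-a(z^2-\nu^2)/2}\bigl\{e^{(z-\nu)y_\eps}+\rho\,e^{-(z+\nu)y_\eps}\bigr\},\label{def-g}\\
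\Lop h(z,\eps)&=\rho\,h(z+2,\eps)+(1+\rho)\,h(z^*,-\eps).\label{def-L}
\end{align}
Thus $\Lop^ng(z,\eps)$ is a sum of $2^n$ explicit positive terms.

\begin{theorem}\label{theo-range}
The events $E_+$ and $E_-$ partition $\{\zeta<\infty\}$. For $q\ge0$ and $\eps=\pm1$,
\begin{equation}\label{eq-range}
\ex\bigl[e^{-q(a+\zeta)};E_\eps\bigr]=\sum_{n=0}^\infty(-1)^n\,\Lop^ng\Bigl(1+\sqrt{(1-\eps\mu)^2+2q},\ \eps\Bigr).
\end{equation}
The series converges absolutely. The remainder after its first $n$ terms has the sign $(-1)^n$ and modulus at most $5^ne^{-a(n^2-16)/8}$. In particular,
\begin{equation}\label{eq-cross}
\pr(\zeta<\infty)=\sum_{\eps=\pm1}\sum_{n=0}^\infty(-1)^n\,\Lop^ng(2-\eps\mu,\eps).
\end{equation}
\end{theorem}

The theorem determines the joint law of the time and the direction of the crossing. The first term in \eqref{def-L} plays the role of the repeated reflections in Doob's formula. The second accounts for the paths on which the line is first reached in the opposite direction, and it is the source of the square roots.

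\section{The Distribution of the Threshold Statistic}\label{sec-law}

Consider the maps
\[ \sh(z)=z+2,\qquad \rt(z)=1+\sqrt{1+z^2}. \]
Let $\omega=(\omega_1,\ldots,\omega_n)$ run over all finite words in the letters $\sh$ and $\rt$, and let $N(\omega)$ count the letters $\rt$ in $\omega$. We set
\[ z_\omega=\omega_n\circ\cdots\circ\omega_1(2),\qquad c_\omega=(-1)^n2^{N(\omega)}. \]
The empty word is included, with $z_\omega=2$ and $c_\omega=1$. For $x>0$, define
\begin{equation}\label{def-F}
F(x,y)=1-4\sum_\omega c_\omega\,e^{-z_\omega^2x^2/2}\cosh^2\Bigl(\frac{z_\omega xy}{2}\Bigr)\qquad\text{if }|y|<x,
\end{equation}
and $F(x,y)=0$ if $|y|\ge x$. We abbreviate $F(x)=F(x,0)$.

\begin{theorem}\label{theo-law}
The function $F(x,y)$ is continuous, and for all $x>0$ and $y\in\mathbb R$,
\begin{equation}\label{eq-joint}
\pr\Bigl(\Hmax<x,\ \sup_{0\le v\le1}|B(v)-vB(1)-vy|<x\Bigr)=F(x,y).
\end{equation}
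In particular, $\Hmax$ has the strictly increasing distribution function $F(x)$, so that
\begin{equation}\label{eq-law}
\pr(\Hmax>x)=4\sum_\omega c_\omega\,e^{-z_\omega^2x^2/2}.
\end{equation}
\end{theorem}

The words without the letter $\rt$ contribute $4\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2}$ to \eqref{eq-law}, which is twice the Kolmogorov tail. This reflects the fact that each of the two one-sided versions of \eqref{def-H} has Kolmogorov's law, by time inversion, L\'evy's identity and Doob's formula. One-sided functionals of this kind are familiar from tests for uniform stochastic ordering [see Arcones and Samaniego (2000)]. The remaining words subtract the probability that both one-sided versions exceed $x$.

Kolmogorov's series is a theta function, and one may wonder whether \eqref{eq-law} also collapses to a classical function. The next result rules this out.

\begin{theorem}\label{theo-trans}
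There is no nonzero complex polynomial $P$ such that $P(x,F(x),F'(x),\ldots,F^{(k)}(x))=0$ on an interval, for any $k\ge0$.
\end{theorem}

The functions that do satisfy such an equation include the elementary functions, the normal distribution function, and the Bessel and theta functions. They form a class which is closed under arithmetic operations, composition, differentiation and indefinite integration. Hence no finite number of these operations produces $F$ from those functions.

\section{Asymptotic Properties}\label{sec-asym}

We now show that the second argument of $F$ describes the estimation error.

\subsection{Assumptions}

We work under the following conditions.
\begin{itemize}
\item[(C1)] The process $\sqrt T(\hat D_T-D)$ converges weakly in $\ell_\infty(\Delta)^d$ to a process $H$ with continuous paths. For $v\le u\le u_0$, it holds that $H(u,v)=\Sigma^{1/2}\{\mathbf B(v)-\frac vu\mathbf B(u)\}$, where $\Sigma$ is positive definite and $\mathbf B$ is a standard Brownian motion in $\mathbb R^d$.
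\item[(C2)] $\hat\Sigma\to\Sigma$ in probability.
\item[(C3)] For some $\kappa>0$ and some vector $\beta\ne0$, we have $\Sigma^{-1/2}A(u)/(u-u_0)^\kappa\to\beta$ as $u\searrow u_0$.
\end{itemize}
Under the mixing and moment conditions of Vogt and Dette (2015), their Theorem 5.1 yields (C1) whenever the long-run covariance matrix of $\{f(X_t(w))\}$ equals $\Sigma$ for all $w\le u_0$. This is so, for instance, if the process is stationary before the change and $\Sigma$ is its nonsingular long-run covariance. After $u_0$, the covariance may vary. Condition (C3) is their smoothness condition with the direction of the change made explicit. If $m(w)-m(u_0)\sim b(w-u_0)^k$ for a vector $b\ne0$, it holds with $\kappa=k+1$ and $\beta=\Sigma^{-1/2}b/(k+1)$.

\subsection{Limit distribution of the estimator $\boldsymbol{\hat u_0(\tau)}$}

\begin{theorem}\label{theo-est}
Assume (C1)--(C3), fix $\tau>0$ and put $x=\tau/\sqrt{u_0}$. Then for every $s\in\mathbb R$,
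\begin{equation}\label{eq-est}
\pr\Bigl(T^{1/(2\kappa)}\{\hat u_0(\tau)-u_0\}>s\Bigr)\longrightarrow\prod_{j=1}^dF\Bigl(x,\frac{\beta_j\max(s,0)^\kappa}{\sqrt{u_0}}\Bigr).
\end{equation}
Moreover, $\pr(\hat u_0(\tau)<u_0)\to1-F(x)^d$ and
\begin{equation}\label{eq-gap}
\lim_{\delta\searrow0}\limsup_{T\to\infty}\pr\bigl(u_0-\delta\le\hat u_0(\tau)\le u_0\bigr)=0.
\end{equation}
\end{theorem}

The estimator thus makes two kinds of error. With limiting probability $1-F(x)^d$, it is too early by an amount that does not shrink with $T$. Otherwise, it is too late by an amount of exact order $T^{-1/(2\kappa)}$, so the exponent in the rate of Vogt and Dette (2015, Theorem 5.3) cannot be improved for this estimator. The limit of the rescaled delay is bounded, since \eqref{eq-est} vanishes for $s\ge(\tau/|\beta|)^{1/\kappa}$. As the proof shows, its randomness comes entirely from the observations before the change.

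If the long-run covariance varies on $[0,u_0]$, Lemma \ref{lem-path} below still identifies the limit as a functional of $H$. We do not have a formula for its law in that case.

\subsection{The data driven threshold}

For $\alpha\in(0,1)$, let $x_\alpha$ solve $F(x_\alpha)^d=1-\alpha$. The ideal threshold $x_\alpha\sqrt{u_0}$ depends on $u_0$. The algorithm in Section 6 of Vogt and Dette (2015) replaces it by
\[ \hat\tau_\alpha=x_\alpha\sqrt{\hat u_0(x_\alpha)}. \]
Their Corollary 5.5 bounds the probability of underestimation by $\alpha+o(1)$ for a consistent pilot estimator. At a fixed level $\alpha$, the pilot $\hat u_0(x_\alpha)$ is not consistent. This turns out to be harmless, because the pilot fails only when the estimator with the ideal threshold is too early as well.

\begin{corollary}\label{cor-est}
Under (C1)--(C3), the conclusions of Theorem \ref{theo-est} hold for $\hat u_0(\hat\tau_\alpha)$ with $x=x_\alpha$. In particular,
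\[ \pr\bigl(\hat u_0(\hat\tau_\alpha)<u_0\bigr)\longrightarrow\alpha. \]
\end{corollary}

\section{Implementation}\label{sec-impl}

Very few terms of \eqref{eq-law} are needed in practice. By Theorem \ref{theo-range}, truncation by word length gives upper and lower bounds in turn. The four words of length two satisfy $\sum|c_\omega|=9$ and $z_\omega^2/2>9.6$. Hence
\[ 0\le\pr(\Hmax>x)-\Bigl\{4e^{-2x^2}-8e^{-(3+\sqrt5)x^2}-4e^{-8x^2}\Bigr\}\le36e^{-9.6x^2}. \]
The right-hand side is below $10^{-6}$ for $x\ge1.35$, which covers all levels $\alpha\le0.1$ in every dimension. For $d=1$, we obtain the following thresholds.
\begin{center}
\begin{tabular}{lccc}
\hline
$\alpha$ & 0.10 & 0.05 & 0.01\\
\hline
$x_\alpha$ & 1.3571 & 1.4799 & 1.7308\\
Kolmogorov quantile & 1.2238 & 1.3581 & 1.6276\\
\hline
\end{tabular}
\end{center}
One then computes $\hat u_0(x_\alpha)$, forms $\hat\tau_\alpha$ and reports $\hat u_0(\hat\tau_\alpha)$. No simulation is involved.

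\section{An Application to Sequential Monitoring}\label{sec-page}

Suppose that a regression model is fitted to a training sample of size $n$. Let $S_k$ be the sum of the next $k$ residuals, and let $\hat\sigma^2$ estimate the long-run error variance. Page's two-sided procedure raises an alarm as soon as
\[ \max_{0\le i\le k}|S_k-S_i|>x\,\hat\sigma\sqrt n\,(1+k/n). \]
By Theorem 1 of Fremdt (2015), taken with weight exponent $\gamma=0$, the asymptotic critical values $x$ are the quantiles of
\[ \Gmax=\sup_{0\le s\le t<1}\Bigl|B(t)-\frac{1-t}{1-s}B(s)\Bigr|. \]
Write $p(a,\mu)$ for the series \eqref{eq-cross} with $y_+=y_-=0$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{theorem}\label{theo-page}
For every $x>0$,
\begin{equation}\label{eq-page}
\pr(\Gmax\ge x)=2\{1-\Phi(x)\}+x\int_{-1}^1p(x^2,\mu)\,\varphi(x\mu)\,d\mu.
\end{equation}
Moreover,
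\begin{equation}\label{eq-page2}
0\le 2\{1-\Phi(x)\}+\frac{2\varphi(x)}x-\pr(\Gmax\ge x)\le\Bigl(60x+\frac2x\Bigr)\varphi(3x).
\end{equation}
\end{theorem}

The bound in \eqref{eq-page2} is below $10^{-6}$ for $x\ge1.99$. At the usual levels, the critical value can therefore be computed from $2\{1-\Phi(x)\}+2\varphi(x)/x=\alpha$. The simulated values in Table 2 of Fremdt (2015), which rest on $10^5$ replications, provide an independent check.
\begin{center}
\begin{tabular}{lccc}
\hline
$\alpha$ & 0.10 & 0.05 & 0.01\\
\hline
Theorem \ref{theo-page} & 1.9979 & 2.2695 & 2.8235\\
Simulated & 1.9914 & 2.2599 & 2.8262\\
\hline
\end{tabular}
\end{center}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Auxiliary Results}

The first two lemmas use the notation of Section \ref{sec-range}. By definition,
\begin{equation}\label{eq-skor}
Y_t^\eps=y_\eps+\eps W_t+\ell_t^\eps,
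\end{equation}
where $\ell^\eps$ is continuous and nondecreasing, starts at zero, and increases only when $Y^\eps=0$.

\begin{lemmaA}\label{lem-zero}
On $\{\zeta<\infty\}$, one of the variables $Y_\zeta^+$ and $Y_\zeta^-$ equals $a+\zeta$ and the other equals $0$.
\end{lemmaA}

\noindent\textbf{Proof.} Since $R$ is continuous and $R_0<a$, we have $\zeta>0$ and $R_t<a+t<a+\zeta=R_\zeta$ for all $t<\zeta$. If both $Y_\zeta^+$ and $Y_\zeta^-$ were positive, then $R=y_++y_-+\ell^++\ell^-$ would be constant near $\zeta$, which is impossible. \qed

\medskip
For $(z,\eps)\in\mathcal S$, set
\[ q(z,\eps)=\frac{(z-1)^2-(1-\nu)^2}{2}\ge0,\qquad K(z,\eps)=\ex\bigl[e^{-q(z,\eps)(a+\zeta)};E_\eps\bigr]. \]
On $\mathcal S$, we have $z+\nu\ge2$ and $z-\nu\ge2-2\nu>0$. Therefore $(z^*-1)^2=(1+\nu)^2+z^2-\nu^2>(1+\nu)^2$. This shows that $(z^*,-\eps)\in\mathcal S$, so $\Lop$ is well defined.

\begin{lemmaA}\label{lem-fe}
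It holds that $K+\Lop K=g$ on $\mathcal S$.
\end{lemmaA}

\noindent\textbf{Proof.} Fix $(z,\eps)\in\mathcal S$ and let $\lambda=(z^2-\nu^2)/2$. Expanding the squares gives
\begin{equation}\label{eq-three}
\lambda-(z-\nu)=q(z,\eps),\qquad\lambda+(z+\nu)=q(z+2,\eps),\qquad\lambda=q(z^*,-\eps).
\end{equation}
The function $\psi(y)=e^{(z-\nu)y}+\rho e^{-(z+\nu)y}$ satisfies $\frac12\psi''+\nu\psi'=\lambda\psi$ and $\psi'(0)=0$. By \eqref{eq-skor} and It\^o's formula,
\[ M_t=e^{-\lambda(a+t)}\psi(Y_t^\eps) \]
is a local martingale with $M_0=g(z,\eps)$. As $\lambda\ge z-\nu>0$ and $0\le Y_t^\eps\le R_t$,
\[ 0\le M_t\le(1+\rho)\,e^{-(z-\nu)(a+t-R_t)}. \]
Hence $M_{t\wedge\zeta}$ is a bounded martingale. From $W_t/t\to\mu$ we get $R_t/t\to|\mu|<1$, so the same bound shows that $M_t\to0$ almost surely. Optional stopping now yields
\[ g(z,\eps)=\ex[M_\zeta;\zeta<\infty]. \]
By Lemma \ref{lem-zero} and \eqref{eq-three},
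\[ M_\zeta=\begin{cases}e^{-q(z,\eps)(a+\zeta)}+\rho\,e^{-q(z+2,\eps)(a+\zeta)}&\text{on }E_\eps,\\ (1+\rho)\,e^{-q(z^*,-\eps)(a+\zeta)}&\text{on }E_{-\eps}.\end{cases} \]
Taking expectations completes the proof. \qed

\medskip
The last lemma is deterministic. Let $h_T\to h$ uniformly on $\Delta$, where $h$ is continuous with values in $\mathbb R^d$ and $h(u_0,u_0)=0$. Let $Q_T$ be matrices converging to the identity. Define
\begin{gather*}
J_T(u)=\sup_{v\le u}\bigl|h_T(u,v)+\sqrt T\,Q_T\Sigma^{-1/2}D(u,v)\bigr|,\qquad U_T(\tau)=\int_0^11(J_T(u)\le\tau)\,du,\\
h^*=\max_{v\le u\le u_0}|h(u,v)|,\qquad\Gamma(y)=\max_{v\le u_0}\Bigl|h(u_0,v)-\frac v{u_0}\,y\beta\Bigr|.
\end{gather*}
We suppose that $J_T$ is measurable and write $\delta_T=T^{-1/(2\kappa)}$.

\begin{lemmaA}\label{lem-path}
Assume (C3) and let $\tau_T\to\tau>0$. Then the following statements hold.
\begin{itemize}
\item[(i)] $\limsup_TU_T(\tau_T)\le u_0$, with strict inequality if $h^*>\tau$.
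\item[(ii)] If $h^*<\tau$, then $\{y\ge0:\Gamma(y)<\tau\}=[0,Z)$ for some $0<Z<\infty$, and
\[ \delta_T^{-1}\{U_T(\tau_T)-u_0\}\to Z^{1/\kappa}. \]
\end{itemize}
\end{lemmaA}

\noindent\textbf{Proof.} We first show that for some $c>0$,
\begin{equation}\label{eq-lower}
\max_{v\le u}|\Sigma^{-1/2}D(u,v)|\ge c(u-u_0)^\kappa\qquad\text{for all }u\in(u_0,1].
\end{equation}
For $u$ near $u_0$, this follows from (C3) and $D(u,u_0)=-(u_0/u)A(u)$. For the remaining $u$, it suffices to check that the continuous left-hand side has no zero. If it vanished at $u$, the choice $v=u_0$ would give $A(u)=0$, and hence $A=0$ on $[0,u]$, contrary to (C3). Since $h_T$ is uniformly bounded for large $T$, \eqref{eq-lower} provides a constant $C$ such that eventually
\begin{equation}\label{eq-far}
J_T(u)>\tau_T\qquad\text{for all }u\ge u_0+C\delta_T.
\end{equation}
This proves the first claim in (i). For $u\le u_0$, we have $D(u,\cdot)=0$. Thus $J_T$ converges uniformly on $[0,u_0]$ to the continuous function $u\mapsto\max_{v\le u}|h(u,v)|$. If $h^*>\tau$, then eventually $J_T>\tau_T$ on a fixed subinterval of $[0,u_0]$ of positive length, which gives the second claim.

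Now let $h^*<\tau$. Then eventually $J_T\le\tau_T$ on all of $[0,u_0]$, and by \eqref{eq-far},
\begin{equation}\label{eq-int}
\delta_T^{-1}\{U_T(\tau_T)-u_0\}=\int_0^C1\bigl(J_T(u_0+s\delta_T)\le\tau_T\bigr)\,ds.
\end{equation}
The function $\Gamma$ is convex and $\Gamma(0)\le h^*<\tau$. Taking $v=u_0$ shows that $\Gamma(y)\ge y|\beta|$. Consequently, there is a number $0<Z<\infty$ with $\Gamma<\tau$ on $[0,Z)$ and $\Gamma>\tau$ on $(Z,\infty)$. We may assume that $C>Z^{1/\kappa}$.

Fix $s>0$ and let $u=u_0+s\delta_T$. By (C3), $\sqrt T\Sigma^{-1/2}A(u_0+r\delta_T)\to r^\kappa\beta$ uniformly in $r\in[0,s]$. For $v\le u_0$, the vector in the definition of $J_T(u)$ therefore converges uniformly to $h(u_0,v)-(v/u_0)s^\kappa\beta$. For $v=u_0+r\delta_T$ with $0\le r\le s$, it converges uniformly to $(r^\kappa-s^\kappa)\beta$, whose norm is at most $s^\kappa|\beta|\le\Gamma(s^\kappa)$. Hence $J_T(u_0+s\delta_T)\to\Gamma(s^\kappa)$, and (ii) follows from \eqref{eq-int} by dominated convergence. \qed

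\subsection*{Proof of Theorem \ref{theo-range}}

The first assertion is Lemma \ref{lem-zero}. Iterating Lemma \ref{lem-fe}, we obtain
\begin{equation}\label{eq-iter}
K=\sum_{j=0}^{n-1}(-1)^j\Lop^jg+(-1)^n\Lop^nK.
\end{equation}
Since $z+\nu\ge2$, we have $\rho=1-2\nu/(z+\nu)\in(0,2)$. The two weights in \eqref{def-L} are thus positive, and their sum is below $5$. Moreover,
\[ (z^*-1)^2-(z-\tfrac12)^2=z+2\nu+\tfrac34>0, \]
so both branches of $\Lop$ increase $z$ by at least $\frac12$. Every point of $\mathcal S$ has $z>1$. Every point reached after $n$ steps therefore has $z-1\ge n/2$, and hence $q(z,\eps)\ge(n^2-16)/8$. As $0\le K(z,\eps)\le e^{-aq(z,\eps)}$, it follows that
\[ 0\le\Lop^nK\le5^ne^{-a(n^2-16)/8}\qquad\text{on }\mathcal S. \]
This bounds the remainder in \eqref{eq-iter}. It also gives absolute convergence, because $\Lop^ng=\Lop^nK+\Lop^{n+1}K$. To obtain \eqref{eq-range}, evaluate \eqref{eq-iter} at the point where $q(z,\eps)=q$. The case $q=0$ gives \eqref{eq-cross}. \qed

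\subsection*{Proof of Theorem \ref{theo-law}}

If $|y|\ge x$, the choice $v=1$ shows that the event in \eqref{eq-joint} is empty. Let $|y|<x$. By time inversion, $V_t=(1+t)B(1/(1+t))-B(1)$ is a standard Brownian motion. For $u=1/(1+s)$ and $v=1/(1+t)$ with $s\le t$,
\[ B(v)-\frac vuB(u)=\frac{V_t-V_s}{1+t},\qquad B(v)-vB(1)-vy=\frac{V_t-y}{1+t}. \]
Let $\tilde R_t$ be the diameter of the set $\{y\}\cup\{V_s:s\le t\}$. As $1+t$ is increasing, the larger of the two suprema in \eqref{eq-joint} equals $\sup_t\tilde R_t/(1+t)$. This supremum is attained, since $\tilde R_t/t\to0$. Up to a null set, the event in \eqref{eq-joint} is thus $\{\tilde R_t<x(1+t)\text{ for all }t\}$. In terms of the Brownian motion $W_t=xV_{t/x^2}$, it is the event $\{\zeta=\infty\}$ with
\[ \mu=0,\qquad a=x^2,\qquad\{y_+,y_-\}=\{0,x|y|\}. \]
For these parameters, $\Lop h(z,\eps)=h(\sh(z),\eps)+2h(\rt(z),-\eps)$ and
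\[ g(z,1)+g(z,-1)=2e^{-z^2x^2/2}\{1+\cosh(zxy)\}=4e^{-z^2x^2/2}\cosh^2(zxy/2). \]
Hence \eqref{eq-cross} gives \eqref{eq-joint}, with the words of length $n$ forming the $n$-th term.

The words of length $n$ satisfy $2+n\le z_\omega\le2+2n$ and $\sum|c_\omega|=3^n$. The series in \eqref{def-F} therefore converges absolutely and locally uniformly on $(0,\infty)\times\mathbb R$. To check continuity at $|y|=x$, put $\chi(z)=e^{-x^2z(z-2)/2}$ and observe that
\[ 4e^{-z^2x^2/2}\cosh^2(zx^2/2)=\chi(z)+\chi(\sh(z))+2\chi(\rt(z)). \]
At $|y|=x$, the right-hand side of \eqref{def-F} thus telescopes to $1-\chi(2)=0$, as required.

For $y=0$, the second condition in \eqref{eq-joint} is implied by the first, which proves \eqref{eq-law}. Finally, $F(x)$ is real analytic, nondecreasing and not constant, so it is strictly increasing. \qed

\subsection*{Proof of Theorem \ref{theo-trans}}

We use Theorem 1 of Ostrowski (1920). It states that if a series $\sum_ib_ie^{-\lambda_ia}$ with $b_i\ne0$ and $\lambda_i\nearrow\infty$ converges absolutely in a half-plane, and its sum satisfies an algebraic differential equation, then all $\lambda_i$ are integer linear combinations of finitely many of them.

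Let $\Psi(a)=\sum_\omega c_\omega e^{-az_\omega^2/2}$, so that $F(x)=1-4\Psi(x^2)$. This series converges absolutely for $\operatorname{Re}a>0$, and only finitely many $z_\omega$ lie below any given bound. Suppose that $F$ satisfies an algebraic differential equation. Then the field $\mathbb C(x,F,F',\ldots)$ has finite transcendence degree over $\mathbb C$. It contains $\Psi^{(k)}(x^2)$ for every $k$, so $\Psi$ satisfies an algebraic differential equation as well. After equal exponents have been collected, those with a nonzero coefficient must then span a finite-dimensional space over $\mathbb Q$. We show that they do not.

A word without the letter $\rt$ gives an integer $z_\omega$. A word with exactly one letter $\rt$, preceded by $n-1$ and followed by $l$ letters $\sh$, gives
\[ z_\omega=2l+1+\sqrt{1+4n^2},\qquad c_\omega=\pm2. \]
The fractional part $\sqrt{1+4n^2}-2n$ of this number is positive and strictly decreasing in $n\ge1$. Distinct words of this type thus give distinct non-integer values. For every word with at least two letters $\rt$, the coefficient $c_\omega$ is divisible by $4$. Taking $l=0$, we conclude that the total coefficient of the exponent
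\begin{equation}\label{eq-expo}
\tfrac12\bigl(1+\sqrt{1+4n^2}\bigr)^2=1+2n^2+\sqrt{1+4n^2}
\end{equation}
is congruent to $2$ modulo $4$. In particular, it is nonzero for every $n\ge1$.

Each of the infinitely many primes $p\equiv1\pmod4$ divides $1+4n^2$ for some $n\ge1$. Replacing $n$ by $n+p$ if necessary, we can ensure that $p^2$ does not divide this number. Hence the numbers $1+4n^2$ have infinitely many different squarefree parts. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [see Besicovitch (1940)]. The exponents \eqref{eq-expo} therefore span an infinite-dimensional space, which is the desired contradiction. \qed

\subsection*{Proof of Theorem \ref{theo-est} and Corollary \ref{cor-est}}

Put $h_T=\hat\Sigma^{-1/2}\sqrt T(\hat D_T-D)$, $h=\Sigma^{-1/2}H$ and $Q_T=\hat\Sigma^{-1/2}\Sigma^{1/2}$. Then $\hat u_0(\cdot)=U_T(\cdot)$. By (C1) and (C2), the pair $(h_T,Q_T)$ converges weakly to $(h,I_d)$. The limit is separable, so we may assume that the convergence is almost sure [see Theorem 1.10.4 in van der Vaart and Wellner (1996)].

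By scaling, $h^*/\sqrt{u_0}$ is the maximum of $d$ independent copies of $\Hmax$. Hence $\pr(h^*<\tau)=F(x)^d$ and $\pr(h^*=\tau)=0$. Lemma \ref{lem-path} shows that almost surely,
\begin{equation}\label{eq-xi}
\delta_T^{-1}\{\hat u_0(\tau)-u_0\}\to\xi=\begin{cases}Z^{1/\kappa}&\text{if }h^*<\tau,\\-\infty&\text{if }h^*>\tau.\end{cases}
\end{equation}
For real $s$, we have
\[ \{\xi>s\}=\bigl\{h^*<\tau,\ \Gamma(\max(s,0)^\kappa)<\tau\bigr\}. \]
This is an intersection of $d$ independent events, one for each coordinate. Applying \eqref{eq-joint} to the coordinates of $\mathbf B(u_0\,\cdot)/\sqrt{u_0}$, we find that its probability is the product in \eqref{eq-est}. The product is continuous in $s$, so \eqref{eq-est} follows from \eqref{eq-xi}.

On $\{h^*<\tau\}$, we eventually have $\hat u_0(\tau)>u_0$, while on $\{h^*>\tau\}$, we have $\limsup_T\hat u_0(\tau)<u_0$. This gives the limit of $\pr(\hat u_0(\tau)<u_0)$. By Fatou's lemma, it also shows that the upper limit in \eqref{eq-gap} is at most $\pr(u_0-\delta\le\limsup_T\hat u_0(\tau)<u_0)$, which tends to zero with $\delta$. Theorem \ref{theo-est} is proved.

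For the corollary, let $\tau=x_\alpha\sqrt{u_0}<x_\alpha$. If $h^*<\tau$, then Lemma \ref{lem-path}(ii) with threshold $x_\alpha$ gives $\hat u_0(x_\alpha)\to u_0$. Thus $\hat\tau_\alpha\to\tau$, and part (ii) applies again with $\tau_T=\hat\tau_\alpha$. If $h^*>\tau$, then part (i) gives $\limsup_T\hat\tau_\alpha\le\tau$, so that $\tau_T=\max(\hat\tau_\alpha,\tau)\to\tau$. As $\hat u_0(\cdot)$ is nondecreasing, a second application of part (i) yields
\[ \limsup_T\hat u_0(\hat\tau_\alpha)\le\limsup_T\hat u_0(\tau_T)<u_0. \]
These are the only pathwise properties of $\hat u_0(\tau)$ used above, so the same conclusions hold for $\hat u_0(\hat\tau_\alpha)$. \qed

\subsection*{Proof of Theorem \ref{theo-page}}

The centred Gaussian process $V_t=(1+t)B(t/(1+t))$ has covariance $\min(s,t)+st$. We may thus represent it as a Brownian motion with an independent standard normal drift $\eta$. A change of variables gives
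\[ \Gmax=\sup_{0\le s\le t<\infty}\frac{|V_t-V_s|}{1+t}=\sup_{t\ge0}\frac{\tilde R_t}{1+t}, \]
where $\tilde R$ is the range process of $V$. Since $\tilde R_t/(1+t)\to|\eta|$, we have $\Gmax\ge x$ whenever $|\eta|\ge x$. Given $\eta=x\mu$ with $|\mu|<1$, the process $W_t=xV_{t/x^2}$ is a Brownian motion with drift $\mu$. The event $\{\Gmax\ge x\}$ then coincides almost surely with $\{\zeta<\infty\}$ for $a=x^2$ and $y_+=y_-=0$. Integrating over $\eta$ proves \eqref{eq-page}.

We turn to \eqref{eq-page2}. At $z=2-\nu$, we have $1+\rho=z$, and therefore $g(z,\eps)\varphi(x\mu)=z\varphi(xz)$. The terms with $n=0$ in \eqref{eq-cross} thus contribute
\[ 2x\int_1^3z\varphi(xz)\,dz=\frac{2\{\varphi(x)-\varphi(3x)\}}x \]
to \eqref{eq-page}. By Lemma \ref{lem-fe}, $0\le K\le g$, and hence $0\le g-K=\Lop K\le\Lop g$. The two successors of $z=2-\nu$ in \eqref{def-L} are $4-\nu$ and $1+\sqrt{4+(1-\nu)^2}$, both of which are at least $3$. The weights of $\Lop$ sum to less than $5$, and $g(z,\eps)\le3e^{-x^2(z^2-\mu^2)/2}$ on $\mathcal S$. It follows that
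\[ \Lop g(2-\nu,\eps)\,\varphi(x\mu)\le15\,\varphi(3x). \]
After summation over $\eps$ and integration over $\mu$, the remaining terms reduce \eqref{eq-page} by an amount between $0$ and $60x\varphi(3x)$. This proves \eqref{eq-page2}. \qed

\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Abundo, M. (2002). Some conditional crossing results of Brownian motion over a piecewise-linear boundary. \emph{Statist. Probab. Lett.} \textbf{58} 131--145.
\item Arcones, M. A. and Samaniego, F. J. (2000). On the asymptotic distribution theory of a class of consistent estimators of a distribution satisfying a uniform stochastic ordering constraint. \emph{Ann. Statist.} \textbf{28} 116--150.
\item Besicovitch, A. S. (1940). On the linear independence of fractional powers of integers. \emph{J. London Math. Soc.} \textbf{15} 3--6.
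\item Doob, J. L. (1949). Heuristic approach to the Kolmogorov--Smirnov theorems. \emph{Ann. Math. Statist.} \textbf{20} 393--403.
\item Feller, W. (1951). The asymptotic distribution of the range of sums of independent random variables. \emph{Ann. Math. Statist.} \textbf{22} 427--432.
\item Fremdt, S. (2015). Page's sequential procedure for change-point detection in time series regression. \emph{Statistics} \textbf{49} 128--155. Numbering as in arXiv:1308.1237.
\item G\"osmann, J., Kley, T. and Dette, H. (2021). A new approach for open-end sequential change point monitoring. \emph{J. Time Series Anal.} \textbf{42} 63--84.
\item Hoffmann, M., Vetter, M. and Dette, H. (2018). Nonparametric inference of gradual changes in the jump behaviour of time-continuous processes. \emph{Stochastic Process. Appl.} \textbf{128} 3679--3723.
\item Hu\v{s}kov\'a, M. (1999). Gradual changes versus abrupt changes. \emph{J. Statist. Plann. Inference} \textbf{76} 109--125.
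\item Imhof, J.-P. (1985). On the range of Brownian motion and its inverse process. \emph{Ann. Probab.} \textbf{13} 1011--1017.
\item Kennedy, D. P. (1976). Some martingales related to cumulative sum tests and single-server queues. \emph{Stochastic Process. Appl.} \textbf{4} 261--269.
\item Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. \emph{Electron. J. Stat.} \textbf{7} 2477--2515.
\item Nie, L. and Nicolae, D. (2021). A nonparametric method for gradual change problems with statistical guarantees. \emph{Advances in Neural Information Processing Systems} \textbf{34}.
\item Ostrowski, A. (1920). \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} \textbf{8} 241--298. English translation in arXiv:2211.02088.
\item Salminen, P. and Yor, M. (2011). On hitting times of affine boundaries by reflecting Brownian motion and Bessel processes. \emph{Period. Math. Hungar.} \textbf{62} 75--101.
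\item Shepp, L. A. (1967). A first passage problem for the Wiener process. \emph{Ann. Math. Statist.} \textbf{38} 1912--1914.
\item Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.
\item Tanr\'e, E. and Vallois, P. (2006). Range of Brownian motion with drift. \emph{J. Theoret. Probab.} \textbf{19} 45--69.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\item Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. \emph{Ann. Statist.} \textbf{43} 713--740. Numbering as in the preprint arXiv:1403.3808.
\end{list}
\end{small}

\end{document}
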